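# Where Discriminant Averaging Stops Being Optimal: Error Exponents of Randomly-Projected Linear Discriminant Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of randomly-projected linear discriminants can average its members' scores, take a vote, or select one member. For Gaussian classes whose means stay a bounded distance apart, Niyazi et al. (2024) proved that averaging is asymptotically optimal. We determine the order of class separation up to which this remains true. We consider two balanced Gaussian classes with a common well-conditioned covariance. The dimension $p$, sample size $n<p$ and projection dimension $d$ are proportional, and the error is averaged over the training set and the projections. For a fixed ensemble size $M$, averaging has the optimal error exponent up to a separation equal to a small multiple of $\sqrt p$. For separation $T\sqrt p$ with $T$ large, each scheme has error $T^{-D}$ to leading exponential order, and we find $D$ exactly. It is $\min(Md,n-d)$ for averaging, $\lceil M/2\rceil\min(d,n-d)$ for voting, and $M\min(d,n-d)$ for selection by angle, which is optimal. When $d\ge n/2$, averaging therefore has the exponent of a single member. Finally, for large $T\le p$, averaging needs $e^{\Omega(T)}$ members to come within a constant factor of the infinite ensemble's error.

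**Keywords:** linear discriminant analysis, random projection, classification ensembles, error exponents, diversity order, lower bounds

## 1. Introduction

Linear Discriminant Analysis (LDA) inverts a sample covariance matrix, which is impossible when there are more features than observations. One remedy is to fit LDA in several random subspaces and combine the resulting randomly-projected LDA (RP-LDA) discriminants. Durrant and Kabán (2015) average the discriminants. Cannings and Samworth (2017) screen the projections and then take a vote.

Niyazi et al. (2024), building on Niyazi et al. (2020), compare these schemes when all dimensions grow proportionally. They show that the scores of a fixed number of members are asymptotically Gaussian and equicorrelated. The likelihood ratio is then a function of the average score, so neither voting nor selection improves on averaging. They also derive a rule for choosing the ensemble size. Their analysis assumes that the distance $\Delta$ between the class means is bounded, a condition they regard as technical. It excludes data in which a fixed fraction of the features carry signals of fixed strength, since then $\Delta$ is of order $\sqrt p$.

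Other work on finite ensembles addresses different questions. Kabán (2020) shows that an ensemble of size linear in $p$ approximates the infinite ensemble's precision estimate in spectral norm. Patil and LeJeune (2024) give risk decompositions for sketched ridge ensembles. Mattei and Garreau (2025) use large deviations in the ensemble size to study monotonicity of the error at a fixed test point. To our knowledge, the error exponents of RP-LDA ensembles at growing separation have not been determined.

This paper shows that the bounded-separation condition can be relaxed to the order $\sqrt p$ and, in general, no further. We work with balanced Gaussian classes under the conditions of Section 3, and with the expected error over training sets and projections. We establish the following.

- For fixed $M$ and $\Delta$ between a large constant and a small multiple of $\sqrt p$, averaging has the optimal exponent, even against combiners that know the training set, the projections and the true parameters. A vote of $M$ members has the exponent of an average of $\lceil M/2\rceil$.
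- For fixed $M$ and $\Delta/\sqrt p\to\infty$, we find the exact exponents of averaging, voting, selection, the best function of the scores, and the best combiner overall.
- For $M\ge3$ and $d\ge 2n/5$, averaging goes from the best of the three schemes to the worst as $\Delta/\sqrt p$ increases from a small constant to a large one.
- For $\Delta/\sqrt p$ between a large constant and $p$, averaging needs exponentially many members in $\Delta/\sqrt p$ to approach the infinite ensemble's error.

Several ideas are borrowed. The exponent of a single member can be read from the real version of the beta law of Reed et al. (1974), and we claim no novelty for $M=1$. Our accounting of exponents follows Zheng and Tse (2003). Reboredo et al. (2013) used diversity orders for compressive classification with known parameters. The optimal function of the scores parallels errors-and-erasures decoding (Forney, 1966). The proof for moderate separation uses Cramér's change of measure.

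Section 2 defines the classifiers, Section 3 states the exponents, Section 4 treats the ensemble size, and Section 5 concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $s_{\min}$ for the smallest singular value, $P_N$ for the orthogonal projection onto a subspace $N$, and $\Phi$ for the standard Gaussian distribution function. We set $\operatorname{clip}(x)=\min(1,\max(0,x))$.

## 2. Problem Formulation

This section specifies the data model and the combining schemes.

### 2.1 Classification Setting

The two classes are $\mathcal N(\mu_0,\Sigma)$ and $\mathcal N(\mu_1,\Sigma)$ on $\mathbb R^p$. They have equal priors and $n/2$ training points each. Put
$$\mu=\mu_1-\mu_0,\qquad \Delta=\|\mu\|,\qquad T=\Delta/\sqrt p .$$
Thus $T$ is the root mean square signal per feature. Let $\hat\mu_0,\hat\mu_1$ be the sample means, $\hat\mu=\hat\mu_1-\hat\mu_0$, and $\hat\Sigma$ the pooled sample covariance.

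Let $R_1,\dots,R_M$ be independent $d\times p$ matrices with i.i.d. $\mathcal N(0,1/p)$ entries, independent of the data. Their scale has no effect on the classifiers. Member $k$ gives a test point $x$ the score
$$W_k=w_k^\top\Big(x-\frac{\hat\mu_0+\hat\mu_1}{2}\Big),\qquad w_k=F_k\hat\mu,\qquad F_k=R_k^\top(R_k\hat\Sigma R_k^\top)^{-1}R_k .$$
Write $\mathbf W=(W_1,\dots,W_M)$.

### 2.2 Combining Schemes

All error probabilities are taken over the training set, the projections and the test point, as in Appendix C of Niyazi et al. (2024).

- **Discriminant averaging** predicts class 1 when $\sum_kW_k>0$. Its error is $\varepsilon_{\rm avg}(M)$.
- **Voting** predicts class 1 when more than $M/2$ scores are positive. Its error is $\varepsilon_{\rm vote}(M)$.
- **Selection** uses the sign of $W_k$ for the index $k$ that maximizes $\hat\mu^\top w_k/\|w_k\|$. Its error is $\varepsilon_{\rm sel}(M)$.

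We use two benchmarks, both of which may depend on the true parameters. The least error of any function of $\mathbf W$ is $\varepsilon_{\rm sc}(M)$. The least error of any function of $\mathbf W$, the training set and the projections is $\varepsilon_{\rm opt}(M)$.

The infinite ensemble replaces $F_k$ by its expectation $\bar F$ over $R_k$. Its error is $\varepsilon_\infty$.

## 3. Error Exponents

This section compares the schemes on both sides of $\Delta\asymp\sqrt p$. Throughout, we assume that for some constant $\kappa>2$:

(a) $(1+1/\kappa)\,n\le p\le\kappa n$;

(b) $n/\kappa\le d\le(1-1/\kappa)\,n$ and $2\le d\le n-2$;

(c) $\kappa^{-1}I\preceq\Sigma\preceq I$.

The upper bound in (c) only fixes the units. Unless stated otherwise, constants are positive and depend only on $\kappa$ and $M$. The constants $c$ and $C$ may change from line to line.

### 3.1 Moderate Separation

**Theorem 1** *(Averaging is optimal up to order $\sqrt p$) Assume (a) to (c) and fix $M\ge2$. There are constants $\Delta_0,T_1,c,C$ such that, whenever $\Delta_0\le\Delta\le T_1\sqrt p$,*

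*(i) $\varepsilon_{\rm opt}(M)\le\varepsilon_{\rm avg}(M)\le e^{C\Delta}\,\varepsilon_{\rm opt}(M)$;*

*(ii) $e^{-C\Delta}\,\varepsilon_{\rm avg}(\lceil M/2\rceil)\le\varepsilon_{\rm vote}(M)\le C\,\varepsilon_{\rm avg}(\lceil M/2\rceil)$;*

*(iii) $\varepsilon_{\rm avg}(M)\le e^{-c\Delta^2}\min\{\varepsilon_{\rm vote}(M),\varepsilon_{\rm sel}(M)\}$.*

**Proof** See Appendix B. ■

In particular, $\ln\varepsilon_{\rm avg}/\ln\varepsilon_{\rm opt}\to1$ as $\Delta\to\infty$ in this range. This includes $\Delta=T_1\sqrt p$, where the errors are exponentially small in $p$ and lie beyond the reach of convergence in distribution.

### 3.2 Strong Separation

Put $q=n-d$.

**Theorem 2** *(Exact diversity orders) Assume (a) to (c), fix $M\ge1$, and let $p\ge n+2M$. There are constants $T_2\ge3$ and $C$ such that, for all $T\ge T_2$, each error in the table satisfies*
$$C^{-p}\,T^{-D}\le\varepsilon\le(\ln T)^{Cp}\,T^{-D}.$$

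| Error | Diversity order $D$ |
|---|---|
| $\varepsilon_{\rm avg}(M)$ | $\min(Md,\;q)$ |
| $\varepsilon_{\rm vote}(M)$ | $\lceil M/2\rceil\min(d,q)$ |
| $\varepsilon_{\rm sc}(M)$ | $\lfloor M/2\rfloor\min(2d,q)+(M\bmod2)\min(d,q)$ |
| $\varepsilon_{\rm sel}(M)$ and $\varepsilon_{\rm opt}(M)$ | $M\min(d,q)$ |

**Proof** See Appendices C and D. ■

Every $D$ in the table is at least $p/\kappa^2$. Hence $\ln\varepsilon\sim-D\ln T$ as $T\to\infty$, whether the dimensions are fixed or growing.

The orders reflect two ways in which a member fails. With probability about $T^{-d}$, its subspace is almost orthogonal to $\hat\mu$. Its score is then small and does little harm to an average. With probability about $T^{-q}$, its subspace contains a direction along which both the sample variance and the sample mean difference are nearly zero. Its score is then as large as a correct one but may have either sign. One such member can outweigh all the others.

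As an example, take the dimensions $n=100$, $p=1000$, $d=49$, $M=200$ used by Niyazi et al. (2024). A single member has order 49 and averaging has order 51. Voting has order 4900, the best function of the scores 5100, and selection 9800.

**Corollary 3** *(The ranking reverses) Assume the conditions of Theorem 2 and let $M\ge3$.*

*(i) Averaging has the same diversity order as the best function of the scores if and only if $d\le n/(M+1)$.*

*(ii) If $d\ge n/2$, averaging has the order of a single member, and voting has the order of the best function of the scores.*

*(iii) If $d\ge2n/5$ or $M\ge2\kappa$, then for all $T$ above a constant,*
$$\varepsilon_{\rm sel}(M)\le e^{-p}\,\varepsilon_{\rm vote}(M)\le e^{-2p}\,\varepsilon_{\rm avg}(M).$$

**Proof** If $Md\le q$, both orders in (i) equal $Md$. Otherwise averaging has order $q$. The order of $\varepsilon_{\rm sc}$ is then $Md>q$ if $q\ge2d$, and at least $q+\min(d,q)$ if $q<2d$. Part (ii) follows from the table. In (iii), consecutive orders differ by at least $\min(n/5,n/\kappa)\ge cp$, and $(C\ln T)^{Cp}T^{-cp}\le e^{-p}$ for large $T$. ■

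## 4. Consequences for the Ensemble Size

Niyazi et al. (2024) choose $M$ so that $\varepsilon_\infty/\varepsilon_{\rm avg}(M)$ reaches a prescribed level $\psi$. Extrapolating their Gaussian formula would suggest that $M=O(\Delta^2)$ suffices. The next result, in which $M$ is unrestricted, shows that no polynomial bound holds at strong separation.

**Theorem 4** *(Averaging needs exponentially many members) Assume (a) to (c). There are constants $T_3,c,C$, depending only on $\kappa$, such that for $T_3\le T\le p$ and every $M\ge1$,*
$$\varepsilon_\infty\le e^{-cpT},\qquad\varepsilon_{\rm vote}(M)\le e^{-cp\min(M,T)},\qquad\varepsilon_{\rm avg}(M)\ge C^{-p}(MT)^{-q}.$$
*Moreover, $\varepsilon_\infty/\varepsilon_{\rm avg}(M)\ge e^{-p}$ implies $M\ge e^{cT/2}$.*

**Proof** See Appendix E. ■

Thus a vote of $\lceil T\rceil$ members reaches error $e^{-cpT}$, while an average needs $e^{\Omega(T)}$ members to do so.

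## 5. Conclusion and Limitations

For balanced Gaussian classes, discriminant averaging keeps the optimal error exponent until the signal per feature is of constant order. At larger signals, nearly singular members cap its diversity order at $n-d$, while the orders of voting and selection grow linearly in $M$.

The constants $T_1$ and $T_2$ are not matched, so we locate the order of the transition and not its exact position. The expected error at strong separation is very small and is driven by rare draws. Our results do not say that voting wins for a typical training set and typical projections. Our selection rule uses an angle, whereas Cannings and Samworth (2017) select by estimated error. Unbalanced classes and $p\le n$ are not treated.

## Appendix A. Preliminaries

This appendix collects standard tools and describes a single discriminant.

### A.1 Gaussian Tools

**(G1)** A $k\times l$ standard Gaussian matrix with $k\ge l$ has all its singular values in $[\sqrt k-\sqrt l-t,\ \sqrt k+\sqrt l+t]$, except with probability $2e^{-t^2/2}$. A 1-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). When we need a lower bound on $s_{\min}$ with only constant probability, the finitely many small dimensions are covered by almost sure full rank.

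**(G2)** Suppose a law has density proportional to $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\succeq I/2$. Then an $L$-Lipschitz function has variance at most $2L^2$. It deviates from its mean by $t$ with probability at most $2e^{-t^2/(4L^2)}$ (Brascamp and Lieb, 1976; Ledoux, 2001).

**(G3)** For $0<r\le1$, the unit sphere of $\mathbb R^k$ has an $r$-net of size at most $2k(3/r)^{k-1}$ (Rudelson and Vershynin, 2009).

**(G4)** A Gaussian vector in $\mathbb R^k$ with any mean and covariance $H/p$ has norm at most $r$ with probability at most $e^{p/2}r^k/\sqrt{\det H}$. To see this, multiply the maximal density by the volume of the ball, and use $x^y\le e^x\Gamma(y+1)$.

### A.2 The Data

Put $m=n-2$. Let $Y=1$ if $x$ is in class 1, and $Y=-1$ otherwise. Then
$$\hat\Sigma=A^\top A,\qquad\hat\mu=\mu+\xi,\qquad x-\frac{\hat\mu_0+\hat\mu_1}2=\frac{Y\mu}2+z,\qquad z=z_0+z_1 .$$
Here $A$ is $m\times p$ with i.i.d. $\mathcal N(0,\Sigma/m)$ rows, and $\xi\sim\mathcal N(0,4\Sigma/n)$. The vector $z_0\sim\mathcal N(0,\Sigma)$ is the test noise, and $z_1\sim\mathcal N(0,\Sigma/n)$ depends only on the training set. The variables $A,\xi,z_0,z_1,Y$ are independent.

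Changing the signs of $Y$ and $z$ changes the sign of $\mathbf W$. We therefore work conditionally on $Y=1$ unless both classes are mentioned, and we count ties as errors in upper bounds. With $\zeta=z-\xi/2$, we have $W_k=w_k^\top(\hat\mu/2+\zeta)$.

### A.3 A Single Discriminant

Condition on $(A,\xi,z)$, so that the members are i.i.d., and drop the index $k$. Put $u=\hat\mu/\|\hat\mu\|$ and $U=I-uu^\top$.

The matrix $F$ is unchanged if $R$ is multiplied on the left by an orthogonal matrix. Choose one, depending only on $Ru$, that maps $Ru$ to $(b,0,\dots,0)^\top$ with $b>0$. Since $RU$ is independent of $Ru$, we may assume
$$R^\top=[\,v,\ G\,],\qquad v=bu+g .$$
Here $b,g,G$ are independent, $pb^2\sim\chi^2_d$, and $g$ and the $d-1$ columns of $G$ are i.i.d. $\mathcal N(0,U/p)$. Define
$$h=(AG)^+Av,\quad t=v-Gh,\quad\rho=\|At\|,\quad\sigma=s_{\min}(AG),\quad\tau=\sqrt{1+\|h\|^2},\quad a=\|\hat\mu\|\,b .$$
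The vector $At$ is the residual from regressing $Av$ on $AG$. Hence $R\hat\Sigma t=(\rho^2,0,\dots,0)^\top$, while $R\hat\mu=(a,0,\dots,0)^\top$. Since $t$ lies in the row space of $R$,
$$w=\frac a{\rho^2}\,t,\qquad u^\top t=b,\qquad W=\frac a{\rho^2}\Big(\frac a2+t^\top\zeta\Big).\tag{1}$$

Let $N=\ker A\cap u^\perp$. Its dimension is at least $p-n+1\ge p/(\kappa+1)$. The quantities $h,\rho,\sigma,\tau$ are determined by $b$ and the components of $g$ and $G$ in $N^\perp$. The components in $N$ are independent of these. Therefore, conditionally on $b$ and the components in $N^\perp$,
$$P_Nt/\tau\sim\mathcal N(0,P_N/p).\tag{2}$$

Finally, put $K=AUA^\top$. The vector $Ag$ and the columns of $AG$ are i.i.d. $\mathcal N(0,K/p)$. Given only $\xi$, condition (c) yields
$$K\succeq ZZ^\top/(\kappa m),\tag{3}$$
where $Z$ is an $m\times(p-1)$ standard Gaussian matrix.

## Appendix B. Proof of Theorem 1

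We take $\Delta_0\ge1$ large and $T_1\le1$ small, so $p$ is large. Every classifier has error at least $\Phi(-\sqrt\kappa\Delta/2)\ge e^{-C\Delta^2}$. Since $\Delta^2\le T_1^2p$, terms of size $e^{C\Delta-cp}$ are negligible in comparison once $T_1$ is small.

### B.1 Regularity

Let $X$ be the standard Gaussian vector that generates $(A,\xi,z,R_1,\dots,R_M)$. Each of $A$, $\xi$, $z/\sqrt p$ and $R_k$ is a linear function of $X$ with Lipschitz constant at most $C/\sqrt p$. Let $\mathcal K$ be the convex set on which all of them have norm at most $B$. Let $\mathcal D\subset\mathcal K$ be the subset on which also $s_{\min}(AR_k^\top)\ge1/B$ for all $k$. Applying (G1), to $AR_k^\top$ conditionally on $R_k$, gives $\mathbb P(\mathcal D^c)\le e^{-cp}$ for a large constant $B$.

Choose a smooth, compactly supported $\phi\ge0$ with $\phi(s)=1/s$ on $[B^{-2},B^4]$. Put
$$\tilde F_k=R_k^\top\phi(R_kA^\top AR_k^\top)R_k,\qquad\tilde W_k=(\mu+\xi)^\top\tilde F_k(\mu/2+z).$$
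These agree with $F_k$ and $W_k$ on $\mathcal D$. The representation $\phi(H)=\int\hat\phi(s)e^{isH}ds$ and Duhamel's formula bound the first two derivatives of $H\mapsto\phi(H)$ in spectral norm, independently of the dimension.

On $\mathcal K$, the factors $(\mu+\xi)/\Delta$, $\tilde F_k$ and $(\mu/2+z)/\sqrt p$ are therefore bounded. Their first and second derivatives in $X$ are $O(p^{-1/2})$ and $O(p^{-1})$. Hence, on $\mathcal K$,
$$\|\nabla\tilde W_k\|\le C\Delta,\qquad\|\nabla^2\tilde W_k\|\le CT .\tag{4}$$

Let $\mathcal H$ be the event, determined by the training set and the projections, that $\|z_1\|\le C$ and
$$c\Delta\|y\|\le\Big\|\sum_ky_kw_k\Big\|\le C\Delta\|y\|\qquad\text{for all }y\in\mathbb R^M.$$
Then $\mathbb P(\mathcal H^c)\le e^{-cp}$. The upper bound holds on $\mathcal D$. For the lower bound, write $w_k=(a_k\tau_k/\rho_k^2)(t_k/\tau_k)$. Outside an event of probability $e^{-cp}$, we have $b_k\ge c$, $\rho_k\le B^2$ and $\|\hat\mu\|\ge\Delta/2$, so the scalar factor is at least $c\Delta$. By (2) and (G1), the matrix with columns $P_Nt_k/\tau_k$ has $s_{\min}\ge c$ with probability at least $1-e^{-cp}$.

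Given the training set and the projections, on $\mathcal H$, the vector $\mathbf W$ is Gaussian in each class. Its mean is $Y\boldsymbol\eta+O(\Delta)$ and its covariance is $\Pi$, where
$$\eta_k=\tfrac12w_k^\top\mu,\quad\Pi_{jk}=w_j^\top\Sigma w_k,\quad\|\boldsymbol\eta\|\le C\Delta^2,\quad c\Delta^2I\preceq\Pi\preceq C\Delta^2I.\tag{5}$$
On any cube $\mathcal Q=[-C_1\Delta,C_1\Delta]^M$ with $C_1$ constant, both class-conditional densities thus equal
$$\Delta^{-M}\exp\big(-\tfrac12\boldsymbol\eta^\top\Pi^{-1}\boldsymbol\eta+O(\Delta)\big).\tag{6}$$

### B.2 Parts (i) and (ii)

We show that, for each fixed $M\ge1$ and a suitable $C_1$,
$$\varepsilon_{\rm avg}(M)\le e^{C\Delta}\,\mathbb P(\mathbf W\in\mathcal Q,\ \mathcal H).\tag{7}$$

Let $V=\sum_k\tilde W_k$ and $\Lambda(\lambda)=\mathbb E[e^{-\lambda V}\mid\mathcal K]$. Given $\mathcal K$, the vectors $\xi$ and $z$ are symmetric and independent of each other and of the $\tilde F_k$. Hence
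$$\Lambda'(0)=-\tfrac12\sum_k\mathbb E[\mu^\top\tilde F_k\mu\mid\mathcal K]\le0.$$
By (5), $\mathbb P(\sum_kW_k\le-\Delta^2)\ge e^{-C\Delta^2}$. Discarding $\mathcal D^c$ gives $\mathbb P(V\le-\Delta^2\mid\mathcal K)\ge e^{-C_2\Delta^2}$, so $\Lambda(C_2+1)>1=\Lambda(0)$. Consequently $\Lambda'(\lambda)=0$ for some $\lambda\in[0,C_2+1]$.

Let $\nu$ have density proportional to $\exp(-\lambda V-\|X\|^2/2)$ on $\mathcal K$. Then $\mathbb E_\nu V=0$. The members are exchangeable under $\nu$, so $\mathbb E_\nu\tilde W_k=0$ for every $k$.

For small $T_1$, (4) shows that (G2) applies to $\nu$, and that $\operatorname{Var}_\nu\tilde W_k\le C\Delta^2$. By Chebyshev's inequality, $\nu(\tilde{\mathbf W}\in\mathcal Q)\ge1/2$ for large $C_1$. Thus
$$\mathbb P(\tilde{\mathbf W}\in\mathcal Q\mid\mathcal K)=\Lambda(\lambda)\,\mathbb E_\nu\big[e^{\lambda V}\mathbb 1\{\tilde{\mathbf W}\in\mathcal Q\}\big]\ge e^{-C\Delta}\Lambda(\lambda)\ge e^{-C\Delta}\,\mathbb P(V\le0\mid\mathcal K).$$
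Discarding $\mathcal D^c$ and $\mathcal H^c$ proves (7).

The error $\varepsilon_{\rm opt}$ is half the expected integral of the smaller of the two conditional densities. By (6), it is at least $e^{-C\Delta}\mathbb P(\mathbf W\in\mathcal Q,\mathcal H)$. With (7), this proves (i).

Put $j=\lceil M/2\rceil$. If the vote errs, some $j$ scores are nonpositive, and so is their sum. Hence $\varepsilon_{\rm vote}(M)\le\binom Mj\varepsilon_{\rm avg}(j)$. Conversely, the vote errs when $W_1,\dots,W_j\le0$. Apply (6) and (7) to these $j$ members. The negative orthant carries a fraction at least $e^{-C\Delta}$ of the cube's probability, which proves (ii).

### B.3 Part (iii)

Let $u_0=\mu/\Delta$. The functions $u_0^\top\tilde F_ku_0/2$ and $u_0^\top\tilde F_j\Sigma\tilde F_ku_0$ are $C/\sqrt p$-Lipschitz on $\mathcal K$. On $\mathcal D$, they differ from $\eta_k/\Delta^2$ and $\Pi_{jk}/\Delta^2$ by $O(1/\Delta)$.

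Apply (G2) to the law of $X$ given $\mathcal K$, and use exchangeability. There are deterministic $a_0,a_1,a_2$ with the following property. For each $\delta>0$ and $\Delta\ge\Delta_0(\delta)$, outside an event of probability $e^{-c(\delta)p}$,
$$\|\boldsymbol\eta/\Delta^2-a_0\mathbf 1\|\le\delta,\qquad\|\Pi/\Delta^2-a_1I-a_2\mathbf 1\mathbf 1^\top\|\le\delta.\tag{8}$$
For small $\delta$, (5) places the eigenvalues $a_1$ and $a_1+Ma_2$ in $[c,C]$. Also $a_0\in[c,C]$, because $u_0^\top F_ku_0\ge\|R_ku_0\|^2/B^4\ge c$ with high probability. Hence the numbers
$$E_j=\frac{a_0^2}{2(a_2+a_1/j)},\qquad1\le j\le M,$$
are bounded and satisfy $E_M-E_j\ge c$ for $j<M$.

On the intersection of $\mathcal H$ with (8), the average of any $j$ members has conditional error $\exp(-\Delta^2(E_j+O(\delta)))$. For small $T_1$, the same expression therefore describes $\varepsilon_{\rm avg}(j)$. With $j=1$ it describes $\varepsilon_{\rm sel}(M)$, since the selected index is determined by the training set and the projections. Choose $\delta$, then $\Delta_0$, then $T_1$. Together with (ii), this proves (iii). ■

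## Appendix C. Upper Bounds in Theorem 2

This appendix assigns each member a cost and shows that an error forces a large total cost.

### C.1 The Cost of Degeneracy

**Lemma 5** *Let $L\ge2$, and condition on $(A,\xi,z)$ with $\|A\|\le L$. Put $J=\max(1,1/\det K)$. For $s_1,s_2,s_3\in(0,1]$,*
$$\mathbb P(\|G\|\le L,\ b\le s_1,\ \sigma\le s_2,\ \rho\le s_3)\le L^{Cp}J\,s_1^d\,s_2^q\,s_3^{q-1},$$
*with $C$ absolute. Any of the last three constraints may be removed together with its factor.*

**Proof** By (G4), $\mathbb P(b\le s_1)\le e^{p/2}s_1^d$.

Take an $(s_2/L^2)$-net of the unit sphere of $\mathbb R^{d-1}$. If $\|G\|\le L$ and $\sigma\le s_2$, some net point $y$ has $\|AGy\|\le2s_2$. By (G3) and (G4), this has probability at most
$$2d\,(3L^2/s_2)^{d-2}\,e^{p/2}(2s_2)^m/\sqrt{\det K}\le L^{Cp}\sqrt J\,s_2^{\,q}.$$

Given $b$ and $G$, $\rho$ is the norm of the projection of $Av$ onto the orthogonal complement of the range of $AG$. That complement has dimension $q-1$. By interlacing, the compression of $K$ to it has determinant at least $\det K/L^{2(d-1)}$. So (G4) bounds the conditional probability of $\rho\le s_3$ by $L^{Cp}\sqrt J\,s_3^{q-1}$. Multiplying the three bounds proves the lemma. ■

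In (3), $\det ZZ^\top$ is a product of independent $\chi^2_i$ variables with $i=p-m,\dots,p-1$. We have $\mathbb E(\chi_i^2)^{-M}\le(i-2M)^{-M}$ and $p-m\ge2M+2$. Therefore
$$\mathbb EJ^M\le1+\big((\kappa m)^m/m!\big)^M\le C^p.\tag{9}$$

Take $L=C_0\sqrt{\ln T}$. Let $\mathcal G$ be the event that $\|A\|$, $\|\xi\|$, $\|\zeta\|/\sqrt p$ and all $\|R_k\|$ are at most $L$. For large $C_0$, (G1) gives $\mathbb P(\mathcal G^c)\le T^{-Mp}\le T^{-D}$. Define $\delta$ by $T^\delta=16L^4$. For large $T_2$, we have $\delta<1/2$, $M\le T^\delta$, and $\|\hat\mu\|\ge T\sqrt p/2$ on $\mathcal G$. Put
$$\alpha_k=\operatorname{clip}(-\log_Tb_k),\quad\beta_k=\operatorname{clip}(-\log_T\sigma_k),\quad\gamma_k=\operatorname{clip}(-\log_T\rho_k),$$
$$\mathrm{cost}_k=d\alpha_k+q\beta_k+(q-1)\gamma_k .$$

Round these $3M$ exponents down to multiples of $1/\ln T$. There are at most $(1+\ln T)^{3M}$ outcomes, and the total cost falls by at most $3Mn/\ln T$. For each outcome, apply Lemma 5 to the conditionally independent members, removing any constraint whose rounded exponent is zero. With (9), this gives, for every $r$,
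$$\mathbb P\Big(\mathcal G,\ \sum_k\mathrm{cost}_k\ge r\Big)\le(\ln T)^{Cp}\,T^{-r}.$$
Since $T^{Cn\delta}\le(\ln T)^{C'p}$, it remains to prove that an error on $\mathcal G$ implies
$$\sum_k\mathrm{cost}_k\ge D-Cn\delta.\tag{10}$$

### C.2 Bounds on the Scores

On $\mathcal G$ we have $\sigma,\rho\le L^2$ and $\|t\|\le2L^3/\sigma$. Hence $|t^\top\zeta|\le2L^4\sqrt p/\sigma$.

Call a member *sound* if $\alpha+\beta\le1-\delta$. A sound member has $b\sigma\ge16L^4/T$, so $|t^\top\zeta|\le a/4$. By (1),
$$W\ge\frac{a^2}{4\rho^2}\ge p\,T^{2(1-\alpha)-\delta}.\tag{11}$$
For any member, put $\theta=\min(1,\beta+\gamma)$. Minimizing the expression for $W$ in (1) over $a$ shows that
$$W\ge-\frac{(t^\top\zeta)^2}{2\rho^2}\ge-p\,T^{2\theta+2\delta}\qquad\text{if }\theta<1.\tag{12}$$
An unsound member has cost at least $(1-\delta)\min(d,q)$. When $d<q$, it satisfies the stronger bound
$$\mathrm{cost}\ge(1-\delta)d+(q-d)\theta.\tag{13}$$

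### C.3 The Four Rules

*Voting.* By (11), an error requires $\lceil M/2\rceil$ unsound members. This gives (10).

*Selection.* By (1), the rule maximizes $b_k/\|t_k\|$. A sound member has $b/\|t\|\ge b\sigma/(2L^3)\ge8L/T$. If there is one, the selected member satisfies the same inequality. It then has $a/2\ge2L\sqrt p\,\|t\|>|t^\top\zeta|$, and its score is positive. An error thus requires $M$ unsound members. This gives (10), and $\varepsilon_{\rm opt}\le\varepsilon_{\rm sel}$ covers the benchmark.

*Averaging.* An error requires an unsound member, which suffices when $d\ge q$. Let $d<q$, and let $\theta_*$ be the largest $\theta_k$ among the unsound members. We claim that every member has $\alpha_k\ge1-\theta_*-2\delta$.

The claim is trivial if $\theta_*=1$, so suppose $\theta_*<1$. An unsound member has $\alpha_k>1-\delta-\beta_k\ge1-\delta-\theta_*$. For a sound member, (11), (12) and $\sum_kW_k\le0$ give $T^{2(1-\alpha_k)-\delta}\le MT^{2\theta_*+2\delta}$. Since $M\le T^\delta$, the claim follows.

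Use (13) for the member attaining $\theta_*$, and the claim for the others. This yields
$$\sum_k\mathrm{cost}_k\ge(1-\theta_*)Md+\theta_*q-Cn\delta\ge\min(Md,q)-Cn\delta .$$

*The best function of the scores.* If $d\ge q$, voting attains the stated order. If $d<q$, predict by the sign of $\sum_k\ell(W_k)$, where
$$\ell(W)=\operatorname{sign}(W)\,\operatorname{clip}\big(\tfrac12\log_T(|W|/p)\big).$$
Put $x_k=\alpha_k$ for sound members and $x_k=1+\theta_k$ for unsound ones. By (11) and (12), $\ell(W_k)\ge1-x_k-\delta$. An error therefore forces $\sum_kx_k\ge M-M\delta$.

Let $H$ be the piecewise linear function with $H(0)=0$, $H(1)=d$ and $H(2)=q$. By (13) and the definition of the cost, $\mathrm{cost}_k\ge H(x_k)-d\delta$. Since $H$ is increasing and $n$-Lipschitz, it suffices to minimize $\sum_kH(x_k)$ over $x\in[0,2]^M$ with $\sum_kx_k=M$.

If $q\ge2d$, then $H$ is convex and the minimum is $Md$. Otherwise $H$ is concave, and the minimum is attained at a vertex, where it equals $\lfloor M/2\rfloor q+(M\bmod2)d$. Both values agree with the table. ■

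## Appendix D. Lower Bounds in Theorem 2

This appendix bounds the density of one score from below and then takes products.

### D.1 The Density of One Score

In this subsection, constants depend only on $\kappa$. By (G1), (G4) and (3), there is a constant $B\ge2$ such that the event
$$\mathcal E=\big\{\|A\|\le B,\ \|\xi\|\le B,\ \|\zeta\|\le B\sqrt p,\ K\succeq I/B,\ \|P_N\zeta\|\ge\sqrt p/B\big\}$$
has probability at least $1/2$. On $\mathcal E$, for large $T$, $\|\hat\mu\|$ is within a factor of two of $T\sqrt p$.

**Lemma 6** *Condition on $(A,\xi,z)\in\mathcal E$, and let $T$ exceed a constant. Then $W$ has a density $f$, and for a constant $c_0\le1/2$:*

*(i) $f\ge C^{-p}/(pT^2)$ on $\mathcal I=[c_0pT^2,\,2c_0pT^2]$;*

*(ii) $f\ge C^{-p}T^{-d}/p$ on $[-p,p]$;*

*(iii) for each $S\ge T$, $f\ge C^{-p}S^{-q}/(pTS)$ on $[-pTS,pTS]$;*

*(iv) $\mathbb P(b/\tau\le1/T)\ge C^{-p}T^{-\min(d,q)}$.*

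**Proof** Fix $s\in(0,1]$.

*Step 1: the matrix $G$.* With probability at least $1/2$, the first $d-2$ columns form a matrix of bounded norm. Let $P$ project onto the orthogonal complement of their images under $A$, which has dimension $q$. If $g'$ is the last column, then $\sigma\le\|PAg'\|$.

The component of $g'$ in the row space of $PAU$ has norm at most $s/B$ with probability at least $(cs)^q$, since it is enough that each of its $q$ coordinates be at most $s/(B\sqrt p)$ in absolute value. Independently, the rest of $g'$ has norm at most 2 with probability at least $1/2$. So $\mathbb P(\|G\|\le B_1,\ \sigma\le s)\ge(cs)^q/4$ for a constant $B_1$.

Lemma 5 gives $\mathbb P(\|G\|\le B_1,\ \sigma\le c_1s)\le C^p(c_1s)^q$. Since $q\ge p/\kappa^2$, a small constant $c_1$ makes this at most half of the previous bound. Hence
$$\mathbb P(\|G\|\le B_1,\ c_1s\le\sigma\le s)\ge C^{-p}s^q.$$

*Step 2: the vector $g$.* Fix such a $G$. Let $y_1$ be a unit left singular vector of $AG$ for $\sigma$, and let $y_2$ be a unit vector orthogonal to the range of $AG$. The pair $(y_1^\top Ag,\ y_2^\top Ag)$ has covariance between $I/(Bp)$ and $B^2I/p$. It therefore lies in $[B+1,B+2]^2$ with probability at least $C^{-p}$.

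The two-dimensional component of $g$ that determines this pair is then bounded, because $K\succeq I/B$. Independently, the rest of $g$ has norm at most 2 with probability at least $1/2$.

On these events, $y_1^\top Av\ge1$ and $y_2^\top Av\ge1$ for all $b\in[0,1]$. Hence $\|h\|\ge1/\sigma$ and $\rho\ge1$. We conclude that, with probability at least $C^{-p}s^q$ over $(g,G)$,
$$1\le\rho\le C,\qquad1/s\le\tau\le C/s,\qquad\|t\|\le C/s\qquad\text{for all }b\in[0,1].\tag{14}$$

*Step 3: parts (ii) to (iv).* Condition on $b$ and the components of $g$ and $G$ in $N^\perp$. By (1) and (2), $W$ is Gaussian, with mean and standard deviation
$$\frac a{\rho^2}\Big(\frac a2+\zeta^\top P_{N^\perp}t\Big)\qquad\text{and}\qquad\frac{a\tau\|P_N\zeta\|}{\rho^2\sqrt p}.$$
In particular, $f$ exists.

Replace $t$ by $P_{N^\perp}t$ in (14). This enlarges the event and makes it depend only on the components in $N^\perp$. On the enlarged event, suppose $b\le\min(1,1/(Ts))$. The mean is then at most $CpTb/s$ in absolute value, and the standard deviation is within constant factors of $\sqrt p\,Tb/s$. The conditional density is thus at least $C^{-p}s/(pTb)$ on $[-2pTb/s,\ 2pTb/s]$.

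The density of $b$ is at least $e^{-p/2}b^{d-1}$ on $[0,1]$. Taking $s=1$ and $b\in[1/(2T),1/T]$ proves (ii). Taking $s=1/S$ and $b\in[1/2,1]$ proves (iii). Both choices, with $S=T$, give $b/\tau\le1/T$, which proves (iv).

*Step 4: part (i).* Fix $(g,G)$ satisfying (14) with $s=1$, and regard $W$ as a function $\varphi(b)$ on $[0,1]$. The vector $t$ is affine in $b$ and bounded. So (1) gives $\varphi(0)=0$ and $|\varphi'|\le CpT^2$. For large $T$ it also gives $\varphi(1)\ge2c_0pT^2$.

Every value in $\mathcal I$ is therefore attained, and only at points $b\ge c$. The preimage of a Borel set $\mathcal B\subset\mathcal I$ has length at least $|\mathcal B|/(CpT^2)$, and the density of $b$ there is at least $C^{-p}$. This proves (i). ■

### D.2 The Four Rules

The members are conditionally independent and $\mathbb P(\mathcal E)\ge1/2$, so the bounds of Lemma 6 multiply. Constants may again depend on $M$.

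*Averaging.* By (ii), all scores are negative with probability at least $C^{-p}T^{-Md}$. Alternatively, require $W_1\in[-2MpT^2,-MpT^2]$ and $W_2,\dots,W_M\in\mathcal I$. By (i), and (iii) with $S=2MT$, this has probability at least $C^{-p}T^{-q}$. In both cases the sum is negative.

*Voting.* By (ii) and (iii), each score is negative with conditional probability at least $C^{-p}T^{-\min(d,q)}$. The vote errs if the first $\lceil M/2\rceil$ scores are negative.

*The best function of the scores.* Let $f_0$ be the pointwise maximum of the lower bounds (i), (ii) and (iii) with $S=T$, each extended by zero. The density of $\mathbf W$ at $y$ is at least $\frac12\prod_kf_0(y_k)$ in class 1, and at least $\frac12\prod_kf_0(-y_k)$ in class 0. Thus
$$\varepsilon_{\rm sc}(M)\ge\frac14\,O_M,\qquad O_j=\int_{\mathbb R^j}\min\Big\{\prod_{k\le j}f_0(y_k),\ \prod_{k\le j}f_0(-y_k)\Big\}\,dy .$$
The bounds (ii) and (iii) are symmetric, so $O_1\ge C^{-p}T^{-\min(d,q)}$. Integrating over $[-p,p]^2$ gives $O_2\ge C^{-p}T^{-2d}$. On $\mathcal I\times(-\mathcal I)$, each product has one factor bounded by (i) and one by (iii), so also $O_2\ge C^{-p}T^{-q}$. The inequality $O_{i+j}\ge O_iO_j$ now gives the stated order.

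*The best combiner overall.* Given the training set and the projections, the problem is to distinguish two Gaussian laws with a common covariance. Hence
$$\varepsilon_{\rm opt}(M)=\mathbb E\,\Phi\Big(-\frac12\sup_{0\ne w\in\operatorname{span}(w_1,\dots,w_M)}\frac{\mu^\top w}{\sqrt{w^\top\Sigma w}}\Big).$$
By (iv), with probability at least $C^{-p}T^{-M\min(d,q)}$, the event $\mathcal E$ holds and $b_k/\tau_k\le1/T$ for all $k$. Conditionally on this, (2) and (G1) show that the matrix with columns $P_Nt_k/\tau_k$ has $s_{\min}\ge c$ with probability at least $1/2$.

For $w=\sum_ky_kt_k/\tau_k$, we then have $\|w\|\ge c\|y\|$, and
$$\mu^\top w=\hat\mu^\top w-\xi^\top w\le\|\hat\mu\|\sqrt M\,\|y\|/T+B\|w\|\le C\sqrt p\,\|w\|.$$
The conditional error is thus at least $\Phi(-C\sqrt p)\ge C^{-p}$. This proves the lower bound for $\varepsilon_{\rm opt}$, and hence for $\varepsilon_{\rm sel}$. ■

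## Appendix E. Proof of Theorem 4

Here constants depend only on $\kappa$, and $p\ge T_3$ is large.

### E.1 The Precision Estimates

Put $r=\lceil(m+d)/2\rceil$, so that $r-d-1$ and $m-r$ are both at least $cp$. Let $s_1\ge\dots\ge s_m$ be the singular values of $A$. Take $B$ from Appendix D, put $c_2=1/(2\sqrt B)$, and let $\mathcal S=\{s_r\ge c_2\}$. On $\mathcal E$ we have $s_m\ge2c_2$, so $\mathcal E\subset\mathcal S$.

The function $\big(\sum_i\max(0,2c_2-s_i)^2\big)^{1/2}$ is 1-Lipschitz in $A$ for the Frobenius norm. It vanishes on $\mathcal E$, so zero is a median. Outside $\mathcal S$, it is at least $c_2\sqrt{m-r}$. Since $A$ is an $m^{-1/2}$-Lipschitz function of a standard Gaussian matrix, (G1) gives
$$\mathbb P(\mathcal S^c)\le e^{-cp^2}\le e^{-cpT}.$$

On $\mathcal S$, we have $\hat\Sigma\succeq c_2^2Q$ for an orthogonal projection $Q$ of rank $r$. Therefore
$$\|A\|^{-2}R^\top(RR^\top)^{-1}R\ \preceq\ F\ \preceq\ c_2^{-2}R^\top(RQR^\top)^{-1}R .$$
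Rotational symmetry and the mean of an inverse Wishart matrix give
$$\frac d{p\|A\|^2}\,I\ \preceq\ \bar F\ \preceq\ c_2^{-2}\Big(\frac drQ+\frac d{r-d-1}(I-Q)\Big).$$
So $H=\bar F$ satisfies
$$\|H\|\le C,\qquad u^\top Hu\ge c/\|A\|^2.\tag{15}$$
By (G1), $H=F_k$ also satisfies (15), with conditional probability at least $1-e^{-cp}$, independently over $k$.

### E.2 Upper Bounds

Let $H\succeq0$ satisfy (15). By the Cauchy–Schwarz inequality, $\hat\mu^\top H(\hat\mu/2+\zeta)>0$ whenever $\hat\mu^\top H\hat\mu>4\zeta^\top H\zeta$. For a constant $c_3$, this holds if $\|A\|\|\zeta\|<c_3\|\hat\mu\|$. It is enough that
$$\|A\|^2<c_3T/2,\qquad\|\zeta\|^2<c_3Tp/2,\qquad\|\xi\|\le\Delta/2 .$$
For large $T_3$, (G1) shows that these inequalities hold except with probability $e^{-cpT}$. Hence $\varepsilon_\infty\le2e^{-cpT}$.

When they hold together with $\mathcal S$, the vote can err only if (15) fails for at least $M/2$ members. Hence $\varepsilon_{\rm vote}(M)\le2e^{-cpT}+2^Me^{-cpM/2}$. Decreasing $c$ gives both stated bounds.

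### E.3 Lower Bound

Condition on $(A,\xi,z)\in\mathcal E$, and put $y=\hat\mu/2+\zeta$. By (15), for a constant $C_3\ge1$,
$$\mathbb E|W_k|\le\tfrac12\big(\hat\mu^\top\bar F\hat\mu+y^\top\bar Fy\big)\le C_3\,pT^2 .$$
By Markov's inequality, $\sum_{k\ge2}W_k\le2C_3MpT^2$ with probability at least $1/2$. Lemma 6(iii), with $S=4C_3MT$, shows that independently $W_1<-2C_3MpT^2$ with probability at least $C^{-p}(MT)^{-q}$. When both events occur, the average errs. This proves the lower bound on $\varepsilon_{\rm avg}(M)$.

Finally, suppose $\varepsilon_\infty/\varepsilon_{\rm avg}(M)\ge e^{-p}$. Then $(MT)^p\ge(MT)^q\ge(eC)^{-p}e^{cpT}$. Thus $M\ge e^{cT}/(eCT)\ge e^{cT/2}$ for large $T_3$. ■
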